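# Subgradient Dual Decomposition with Hard Constraints Can Take Exponential Time under Every Choice of Stepsizes

Claude

*Autonomous unpublished manuscript*

The subgradient method is a standard way to minimize the dual decomposition bound on the MAP value of a graphical model. When the linear programming (LP) relaxation has a unique, integral solution, suitable stepsizes lead to a certificate of optimality in finite time. We show that this time can be exponential for every sequence of nonnegative stepsizes, including one chosen with full knowledge of the model. Our models have $N$ binary variables, hard constraints, and factors on at most 17 variables. Started from zero messages, the method needs $2^{\Omega(N)}$ iterations to bring the bound within 1 of the MAP value, however ties are broken. On these models a constant stepsize is optimal up to a constant factor. One family has bounded finite potentials. A second is solved exactly by a single MPLP update on one particular factor. It also shows that the $1/\sqrt T$ convergence rate persists, for all stepsizes at once, with only $O(\log T)$ variables.

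## 1 Introduction

Structured prediction problems in language, vision and biology are often solved by splitting a hard maximization into easy pieces and adjusting Lagrange multipliers until the pieces agree. Agreement proves that the assignment found is the most likely (MAP) one. The simplest way to adjust the multipliers is the subgradient method, which only requires a maximizing assignment of each piece (Komodakis et al., 2011; Koo et al., 2010).

Sontag et al. (2011) compare this method with block coordinate descent when the LP relaxation has a unique solution and that solution is integral. They show that coordinate descent can have optimal fixed points from which the MAP assignment cannot be locally decoded (their theorem 8.5). The subgradient method, with many common stepsizes, eventually reaches agreement (their section 8.7.1). They give no bound on how long this takes, and they note that the stepsize is delicate and that many heuristics exist for choosing it.

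We ask how much any stepsize rule could gain. Imagine a user who knows the model and its optimal multipliers, and who searches over all stepsize sequences for the fastest one. The steps may grow, shrink, or be arbitrarily large. We construct models on which this user still needs exponentially many iterations to obtain a good bound, and gains only a constant factor over the stepsize $1/12$.

Earlier lower bounds are of three kinds.

- Oracle bounds give the rate $1/\sqrt T$ for all first-order methods, but in a dimension that grows linearly with $T$ (Nemirovski and Yudin, 1983; see also Zoll and Grimmer, 2026). They cannot give a bound exponential in the dimension, because cutting-plane methods need only polynomially many oracle calls.
- Other bounds fix the stepsize schedule first and then choose the function. Examples are the last-iterate results of Harvey et al. (2019) and Beretta et al. (2026), and the result of Ma and Chen (2026) for smooth functions.
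- Closest to ours are the exponential bounds for the perceptron (Minsky and Papert, 1969) and for the relaxation method for linear inequalities (Goffin, 1982; Telgen, 1982). Goffin's result holds for every value of the relaxation parameter. In these methods the step is fixed, or is tied to the current violation.

We know of no earlier exponential bound for dual decomposition that holds for arbitrary stepsizes on a single model. Our chains of halving constraints follow an idea of Průša and Werner (2015), who generate powers of two in this way when reducing general linear programs to the MAP relaxation. Such chains make the dual ill-conditioned, but this alone does not rule out a few well-chosen long steps. The new ingredient is a pair of factors that makes long steps cost more than they gain.

The paper is organized as follows. Section 2 reviews the algorithm and section 3 describes the models. Section 4 gives the lower bound and matching upper bounds. Section 5 compares the method with coordinate descent, and section 6 treats other decompositions and finite penalties. The longer proofs are in the appendix.

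## 2 Dual Decomposition and the Subgradient Method

We use the notation of Sontag et al. (2011), with binary variables. The MAP problem is

$$\mathrm{MAP}(\theta)=\max_x\ \sum_i\theta_i(x_i)+\sum_f\theta_f(x_f).$$

A local assignment $x_f$ is *allowed* if $\theta_f(x_f)>-\infty$. Messages $\delta$ define the reparameterization

$$\bar\theta_i(x_i)=\theta_i(x_i)+\sum_{f\ni i}\delta_{fi}(x_i),\qquad \bar\theta_f(x_f)=\theta_f(x_f)-\sum_{i\in f}\delta_{fi}(x_i),$$

and the upper bound

$$L(\delta)=\sum_i\max\bar\theta_i+\sum_f\max\bar\theta_f\ \ge\ \mathrm{MAP}(\theta).$$

Minimizing $L$ is dual to the LP relaxation over the local marginal polytope. We call $\delta$ *locally decodable* if each $\bar\theta_i$ has a unique maximizer.

The *standard* subgradient method starts at $\delta^0=0$. At iteration $t$ it picks a maximizer $z_i$ of each $\bar\theta_i$ and a maximizer $x^f$ of each $\bar\theta_f$, and sets

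$$\delta^{t+1}_{fi}(x)=\delta^t_{fi}(x)-\alpha_t\big(1[z_i=x]-1[x^f_i=x]\big).\tag{1}$$

If all the maximizers agree, they form a *certificate*: the common assignment is optimal and $L(\delta^t)=\mathrm{MAP}(\theta)$.

In our models every variable lies in two factors. The *projected* method of Komodakis et al. (2011) then gives half of $\theta_i$ to each of these factors. It replaces $1[z_i=x]$ in Eq. 1 by the average of the two factors' indicators, so that $\bar\theta_i$ remains zero. We treat both versions.

Throughout, the stepsizes $\alpha_t\ge0$ and the choices among tied maximizers are arbitrary.

## 3 A Ring of Constraints

Fix $k\ge2$, and let $n=k+9$ and $\Lambda=2^{k+24}$. The variables are:

- thirteen *core* variables $y_1,\dots,y_{13}$;
- the *$a$-ladder*, consisting of pairs $(a_j,a_j')$ for $0\le j\le n$;
- the *$c$-ladder*, consisting of pairs $(c_j,c_j')$ for $0\le j\le k$.

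The ladders share their last pair, that is, $(a_n,a_n')=(c_k,c_k')$. There are thus $N=4k+33$ variables.

Each factor has value 0 when its constraints hold and $-\infty$ otherwise.

| Factor | Constraints |
|---|---|
| $A_j$, $1\le j\le n$ | $a_{j-1}=a'_{j-1}=a_j+a'_j$ |
| $C_j$, $2\le j\le k$ | $c_{j-1}=c'_{j-1}=c_j+c'_j$ |
| $C_1$ | $c_0=c_0'=c_1+c_1'$; if $c_0=0$ then $\sum_i y_i\le1$ |
| $E$ | $a_0=a_0'$; $c_0=c_0'$; if $c_0=0$ then $y_1=\dots=y_{13}=a_0$ |

On its two pairs, a ladder factor allows only $0000$, $1110$ and $1101$. The factors form a ring $E,A_1,\dots,A_n,C_k,\dots,C_1$, and every variable lies in exactly two consecutive factors.

The *base model* has these factors and $\theta_i(x_i)=-x_i$ for every variable. We study two modifications of it.

**Model I.** Add $2^{14}(a_0+a_0')-2^{23}(c_0+c_0')$ to the factor $E$. All finite potentials are integers of absolute value at most $2^{24}$, independently of $k$.

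**Model II.** Add $\Lambda c_k$ and $\Lambda c_k'$ to the single node potentials of $c_k$ and $c_k'$, and add $-\Lambda(c_k+c_k')$ to the factor $C_k$.

Neither modification changes the LP objective. For model II this is immediate. For model I, write $\mu(x)$ for the marginal probability that $x=1$. The total marginal of a pair halves at each step along a ladder, and the ladders end in the same pair. Hence

$$\mu(a_0)+\mu(a_0')=512\,\big(\mu(c_0)+\mu(c_0')\big),\tag{2}$$

and the added term vanishes.

In both models the LP objective is therefore $-\sum_i\mu(x_i)$. The LP has a unique solution, the all-zero assignment, and $\mathrm{MAP}(\theta)=0$.

## 4 How Much Can Stepsizes Help?

### 4.1 A Lower Bound for All Stepsizes

Our main result is the following.

**Theorem 1.** *Run the standard or the projected subgradient method on model I or model II. For every sequence of nonnegative stepsizes and every way of breaking ties,*

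$$L(\delta^t)>\mathrm{MAP}(\theta)+1\qquad\text{for all } t\le4^k.$$

*In particular, no certificate and no optimal dual solution is found in $4^k=2^{(N-33)/2}$ iterations.*

The theorem concerns the bound and the certificate. The MAP assignment of these models is easy to guess, and we do not claim that the method never guesses it.

Rescaling model II turns the theorem into a statement about rates.

**Corollary 2.** *For every $T\ge16$ there is a model with $O(\log T)$ binary variables, hard constraints, finite potentials in $[-1,1]$, a unique and integral LP solution, and an optimal dual solution of norm $\sqrt2$, on which both methods satisfy*

$$\min_{t\le T}L(\delta^t)-\min_\delta L(\delta)>2^{-25}/\sqrt T$$

*for all nonnegative stepsizes.*

*Proof.* Take $k=\lceil\log_4T\rceil$ and divide the potentials of model II by $\Lambda\le2^{25}\sqrt T$. Runs on the scaled model correspond to runs on model II with stepsizes $\Lambda\alpha_t$, so theorem 1 applies. Setting $\delta_{C_k,i}(1)=-1$ for $i\in\{c_k,c_k'\}$, and all other messages to zero, gives $L=0$. □

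The subgradients here have norm $O(\sqrt{\log T})$, so the classical guarantee for a constant stepsize is $O(\sqrt{(\log T)/T})$. Corollary 2 shows that no choice of stepsizes improves it by more than a factor $O(\sqrt{\log T})$.

### 4.2 What Makes Long Steps Fail?

We describe the argument informally. Think of $\alpha_t$ as elapsed time, and of the choices of the subproblems as building up a fractional solution.

To bring the bound down, the factor $E$ must spend a long time choosing $a_0=1$. The ladders enforce an approximate form of Eq. 2, so only about $1/512$ as much time can be spent on $c_0=1$. Most of the work must therefore be done with $c_0=0$.

When $c_0=0$, the factor $E$ turns on all core variables together, whereas $C_1$ turns on at most one. Short steps can reconcile these demands by time sharing. Long steps leave large messages on the core variables. If one of these messages conflicts with its factor's choice, the factor prefers to set $c_0=1$ and escape its constraint. Lemma 8 shows that this cannot be avoided for long.

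The user could try to make the escape unattractive by driving down the messages of $c_0$. However, the $c$-ladder transmits only a $2^{-k}$ fraction of the messages at its far end, and these in turn move for only a $2^{-k}$ fraction of the time. The steps that are safe are thus about $4^{-k}$ times the total time required.

### 4.3 Matching Upper Bounds

Theorem 1 is tight in two senses.

**Theorem 3.**

1. *On models I and II, both methods find a certificate within $O(4^k)$ iterations when $\alpha_t=1/12$.*
2. *Consider models with $N$ binary variables and integer finite potentials, whose LP relaxation has a unique and integral solution. Suppose that the factor sizes, the number of factors per variable, and the absolute values of the finite potentials are bounded by constants. For each such model, some constant stepsize makes the standard method find a certificate within $2^{O(N)}$ iterations.*

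Model I belongs to the class in the second part once the constants are large enough. For that class, the worst-case number of iterations under the best stepsizes is $2^{\Theta(N)}$.

## 5 Comparison with Block Coordinate Descent

The MPLP algorithm (Globerson and Jaakkola, 2008; Sontag et al., 2011, Eq. 8.16) updates all messages of one factor $f$ at once. From $\delta=0$, the update produces

$$\bar\theta_i(x_i)=\frac1{|f|}\max_{x_{f\setminus i}}\Big[\theta_f(x_f)+\sum_{j\in f}\theta_j(x_j)\Big],\qquad i\in f.$$

**Theorem 4.** *On model II, one MPLP update of the factor $C_k$, starting from $\delta=0$, gives an optimal dual solution that is locally decodable to the MAP assignment.*

*Proof.* The terms involving $\Lambda$ cancel inside the bracket. The bracket equals $0$ at $0000$, and $-3$ at $1110$ and $1101$. After the update, the four variables of $C_k$ have $\bar\theta_i(0)=0$ and $\bar\theta_i(1)=-3/4$. The reparameterized factor equals $0$ at $0000$ and $-3/4$ at the other two allowed assignments. All other terms are as in the base model. Thus $L=0$, and every node strictly prefers 0. □

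Sontag et al. (2011) show that the assumption of a unique integral LP solution protects the subgradient method but not coordinate descent. Theorems 1 and 4 give a separation in the opposite direction under the same assumption: one coordinate update achieves what no choice of stepsizes achieves in $4^k$ iterations.

## 6 Other Decompositions and Finite Penalties

The ring has an even number, $2k+10$, of factors. Summing alternate factors gives two subproblems, each defined on all the variables and each maximizable in linear time. Their maximizers are exactly the combinations of maximizers of the original factors. Theorem 1 therefore also holds for a decomposition into two subproblems, the form used in dependency parsing.

The models can also be written as pairwise MRFs. Replace each factor by a hidden variable ranging over its allowed assignments, joined to the factor's variables by consistency constraints. Take the resulting stars as the subproblems. In the projected method, a variable that occurs in only one subproblem carries no multiplier, so the iterates are unchanged. For that method, theorem 1 thus holds for pairwise MRFs decomposed into trees.

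Finally, the value $-\infty$ is needed only because the steps are unbounded.

**Theorem 5.** *Fix $\bar\alpha>0$, and replace every $-\infty$ in model I or II by $-M$, where $M\ge34(\bar\alpha4^k+\Lambda)$. The all-zero assignment remains the unique LP solution, and theorem 1 holds for all stepsizes in $[0,\bar\alpha]$.*

## 7 Discussion

The finite termination of the subgradient method cannot be strengthened to a polynomial bound by any stepsize rule. This includes rules that use the optimal value, exact line searches, and rules tuned separately for each instance. The obstruction lies in the directions that the method is forced to follow. It already appears in a model that coordinate descent solves at once, which supports the suggestion of Sontag et al. (2011) to combine the two approaches.

Our constants are large, and the models are not meant to be typical. The proof uses a single stepsize for all messages and a single maximizer for each factor. It does not cover momentum, per-coordinate stepsizes, incremental updates or bundle methods.

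Two questions remain open. We do not know whether theorem 1 holds for pairwise MRFs with one subproblem per edge. We also do not know whether it holds with finite potentials and unbounded stepsizes. In that case very long steps make the constraints invisible, and our accounting no longer applies.

## Appendix: Technical Details

### A.1 Coordinates and Starting Points

We use one real coordinate $w_{fi}$ for each factor $f$ and each $i\in f$. Define

$$b_i(w)=-1-\sum_{f\ni i}w_{fi},\qquad L_i(w)=\max\{0,b_i(w)\},\qquad L_f(w)=\max_{x_f\text{ allowed}}\sum_{i\in f}w_{fi}x_i .$$

Write $L(w)=\sum_iL_i(w)+\sum_fL_f(w)$. Every term is nonnegative.

Each ladder pair lies in two factors. Its *inner* factor is $E$ at level $j=0$, and $A_j$ or $C_j$ at level $j\ge1$. The other is its *outer* factor. Let $\ell_j$ be the sum of the pair's two coordinates in the inner factor, and $r_j$ the corresponding sum in the outer factor. Superscripts $a$ and $c$ indicate the ladder. At the shared pair, $r^c_k=\ell^a_n$ and $r^a_n=\ell^c_k$. For the core variables, write $u_i=w_{E,y_i}$ and $v_i=w_{C_1,y_i}$.

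Both models have the form $\theta_i(x_i)=b_i(o)x_i$ and $\theta_f(x_f)=\sum_{i\in f}o_{fi}x_i$ on allowed assignments, for an offset vector $o$.

- In model I, the inner coordinates of $o$ at level $j$ are $2^{14+j}$ on the $a$-ladder and $-2^{23+j}$ on the $c$-ladder. The outer coordinates are their negatives, and the core coordinates are zero. The two descriptions agree at the shared pair. These coefficients cancel on every allowed assignment of a ladder factor, leaving only the term added to $E$.
- In model II, $o$ equals $-\Lambda$ at $(C_k,c_k)$ and $(C_k,c_k')$, and is zero elsewhere.

Set $w_{fi}=o_{fi}+\delta_{fi}(0)-\delta_{fi}(1)$. The constants $\delta_{fi}(0)$ cancel between nodes and factors, so $L(\delta)=L(w)$. With $h_t=2\alpha_t$, both methods take the form

$$w^{t+1}_{fi}=w^t_{fi}+h_t\,(z_i-x^f_i).\tag{3}$$

Here $x^f$ attains $L_f(w^t)$, and $z_i\in[0,1]$ equals 1 if $b_i(w^t)>0$ and 0 if $b_i(w^t)<0$. In the projected method $b_i$ is always zero, and $z_i$ is the average of the two factors' choices.

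The standard method starts at $w^0=o$, and the projected method at $w^0_{fi}=o_{fi}+b_i(o)/2$. Substitution shows that in all four cases $w^0$ satisfies

$$\begin{gathered}|u_i|,|v_i|\le1,\qquad \ell^a_j\ge r^a_j\ \ (j<n),\qquad \ell^c_j\le r^c_j\ \ (j<k),\\ r^c_k-\ell^c_k=2\Lambda,\qquad \ell^c_j\ge-2^{j-k+1}\Lambda\ \ (j\le k).\end{gathered}\tag{4}$$

Let $B=2^{15}$, so that $\Lambda=B2^n$.

### A.2 Nearly Optimal Messages Are Bounded

**Lemma 6.** *If $L(w)\le1$, then $|\ell_j|,|r_j|\le B2^j$ at every level of both ladders, and $|u_i|,|v_i|\le B$ for all $i$.*

*Proof.* Consider level $j$ of either ladder, and let $i,i'$ be its two variables. The node terms give

$$\ell_j+r_j\ge-2-L_i-L_{i'}.$$

If $j$ is not the last level, let $f$ be the outer factor. Averaging its assignments $1110$ and $1101$, with the core set to zero when $f=C_1$, gives

$$r_j+\tfrac12\ell_{j+1}\le L_f.$$

Since $L_i+L_{i'}+L_f\le1$, we obtain $\ell_{j+1}\le2\ell_j+6$. Thus $2^{-j}(\ell_j+6)$ is nonincreasing along each ladder.

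We next bound level 0. The assignment of $E$ in which only $c_0$ and $c_0'$ are on gives $\ell^c_0\le1$. The assignment of $C_1$ in which only $y_i$ is on gives $v_i\le L_{C_1}$, and hence

$$-u_i\le1+L_{y_i}+L_{C_1}.\tag{5}$$

The assignment of $E$ in which $a_0$, $a_0'$ and the whole core are on, with $c_0=c_0'=0$, gives $\ell^a_0+\sum_iu_i\le L_E$. Together with Eq. 5, this yields $\ell^a_0\le26$. Therefore $\ell_j+6\le32\cdot2^j$ on both ladders.

At the shared pair, $\ell^a_n+\ell^c_k\ge-3$. The upper bound on each ladder thus gives a lower bound at the end of the other:

$$\ell^c_k+6\ge-32\cdot2^n=-2^{14}2^k,\qquad \ell^a_n+6\ge-32\cdot2^k\ge-2^{14}2^n.$$

By monotonicity, on both ladders,

$$-2^{14}2^j-6\le\ell_j\le32\cdot2^j.$$

The bounds on $r_j$ now follow. We have $r_j\ge-3-\ell_j$ at every level, and $r_j\le1-\frac12\ell_{j+1}$ before the last level. At the last level, $r^c_k=\ell^a_n\le2^{14}2^k$ and $r^a_n=\ell^c_k\le32\cdot2^k$.

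For the core, we already have $v_i\le1$ and $u_i\ge-2$. The assignment of $E$ in which only $y_i,c_0,c_0'$ are on gives $u_i\le1-\ell^c_0\le2^{14}+7$. The node term of $y_i$ gives $v_i\ge-2-u_i$. □

### A.3 Accounting for the Stepsizes

Fix a run of $T$ iterations with $L(w^T)\le1$. All sums over $t$ range over $0\le t<T$.

For level $j$ of a ladder, let $I_j$ be the sum over $t$ of $h_t$ times the number of ones that the inner factor assigns to the pair. Define $O_j$ in the same way for the outer factor, and $Z_j$ for the node choices $z_i$. Summing Eq. 3 gives

$$\ell_j(w^T)-\ell_j(w^0)=Z_j-I_j,\qquad r_j(w^T)-r_j(w^0)=Z_j-O_j.\tag{6}$$

The ladder constraints imply $O_j=2I_{j+1}$ before the last level. At the shared pair, $O^c_k=I^a_n$.

Let $e_t$ be the value that $E$ assigns to $a_0$ at iteration $t$, so that $I^a_0=2\sum_th_te_t$. Call an iteration *quiet* if

- $E$ and all the factors $C_j$ assign zero to every variable of the $c$-ladder that they contain, and
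- $b_i(w^t)\le0$ for every variable $i$ at levels $0,\dots,k-1$ of the $c$-ladder.

Finally, put

$$U=2^k(I^c_k+\Lambda),\qquad \omega=3\cdot4^{-k}U-1>0.$$

**Lemma 7.** *The following hold:*

1. $\sum_th_te_t\ge256\,U$.
2. *The sum of $h_t$ over the iterations that are not quiet is at most $4U$.*
3. *In a quiet iteration, $u_i\le\omega$ whenever $E$ chooses $y_i=0$, and $v_i\le\omega$ whenever $C_1$ chooses $y_i=0$.*

*Proof of part 1.* By Eq. 6,

$$O_j-I_j=(\ell_j-r_j)(w^T)-(\ell_j-r_j)(w^0).$$

The first term on the right has absolute value at most $2B2^j$ by lemma 6. The second is controlled by Eq. 4. We obtain

$$\begin{aligned}2I^a_{j+1}&\le I^a_j+2B2^j&&(j<n),\\ 2I^c_{j+1}&\ge I^c_j-2B2^j&&(j<k),\\ I^a_n&\ge I^c_k+2\Lambda-2B2^k.\end{aligned}\tag{7}$$

Multiplying the first line by $2^j$ and summing gives $2^nI^a_n\le I^a_0+\frac23B4^n$. Using the third line and $B2^n=\Lambda$,

$$I^a_0\ge2^n\Big(I^c_k+2\Lambda-\tfrac1{256}\Lambda-\tfrac23\Lambda\Big)\ge2^n(I^c_k+\Lambda)=512\,U.$$

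*Proof of part 2.* From here on all quantities refer to the $c$-ladder. Multiplying the second line of Eq. 7 by $2^j$ and summing from level $j$ onward gives

$$2^jI_j\le2^kI_k+B4^k\le U\qquad(j\le k),$$

because $B4^k=2^k\Lambda/512$. For $j<k$, Eqs. 4 and 6 and lemma 6 give

$$2^jZ_j\le2^jI_j+B4^j+2^{2j-k+1}\Lambda\le2^kI_k+2B4^k+2^{k-1}\Lambda\le U.$$

An iteration that is not quiet contributes at least $h_t$ to some $I_j$ with $j\le k$, or to some $Z_j$ with $j<k$. These quantities add up to at most $4U$.

*Proof of part 3.* Evaluate all coordinates at a quiet iteration $t$. The node conditions give $\ell_j+r_j\ge-2$ for $j<k$.

The factor $C_{j+1}$ chose $0000$ on its ladder variables. Replacing this by $1110$ or $1101$, with any core variables left unchanged, is allowed. Averaging the two comparisons gives $r_j+\frac12\ell_{j+1}\le0$. Hence

$$\ell_j+4\ge\tfrac12(\ell_{j+1}+4)\qquad(j<k).\tag{8}$$

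The factor $E$ could switch on $c_0$ and $c_0'$, so $\ell_0\le0$. If it chose $y_i=0$, it could switch on $y_i$ as well. Therefore

$$u_i\le-\ell_0\le2-\tfrac12\ell_1.$$

If $C_1$ chose $y_i=0$, it could switch on $y_i$ together with $1110$ or $1101$. Therefore

$$v_i\le-r_0-\tfrac12\ell_1\le2+\ell_0-\tfrac12\ell_1\le2-\tfrac12\ell_1.$$

By Eq. 8, $2-\frac12\ell_1\le4-2^{-k}\ell_k$. Since the stepsizes and the $z_i$ are nonnegative, Eqs. 3 and 4 give $\ell_k(w^t)\ge-2\Lambda-I_k$. Both coordinates are thus at most

$$4+2^{-k}(2\Lambda+I_k)\le\omega.\qquad□$$

### A.4 A Potential for the Core

For $u\in\mathbb R^{13}$, let $u_{(1)}\le\dots\le u_{(13)}$ be its sorted coordinates. Define

$$\phi(u)=u_{(1)}+u_{(2)}+u_{(13)},\qquad \psi(v)=v_{(1)}+v_{(13)},$$

$$\Phi(w)=3\phi(u)-\psi(v)+\sum_{i=1}^{13}(v_i-u_i).$$

The functions $\phi$ and $\psi$ are nondecreasing in each coordinate. The function $3\phi(u)-\psi(v)$ is 11-Lipschitz in the maximum norm, and $|\Phi(w)|\le37\|(u,v)\|_\infty$.

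**Lemma 8.** *In the run of section A.3,*

$$\Phi(w^{t+1})-\Phi(w^t)\ \ge\ h_te_t-\begin{cases}22(\omega+1)&\text{if iteration } t \text{ is quiet,}\\ 25h_t&\text{otherwise.}\end{cases}$$

*Proof.* Write $h=h_t$. Let $y^E$ and $y^C$ be the core assignments chosen by $E$ and $C_1$, and let $z$ be the vector of core node choices. The update is

$$u'=u+h(z-y^E),\qquad v'=v+h(z-y^C).$$

Each coordinate moves by at most $h$, so $3\phi-\psi$ decreases by at most $11h$. The linear part of $\Phi$ changes by exactly $h\sum_i(y^E_i-y^C_i)$. In any iteration, then, $\Phi$ decreases by at most $24h$. This proves the second case.

In a quiet iteration, $X=\sum_iy^C_i$ is 0 or 1, and every coordinate of $y^E$ equals $e_t$. If $e_t=1$, the linear part increases by at least $12h$, so $\Phi$ increases by at least $h$.

It remains to treat a quiet iteration with $e_t=0$. The linear part changes by $-hX$. We must show that $3\phi-\psi$ increases by at least $hX-22(\omega+1)$.

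We first round the coordinates. Set

$$\tilde u_i=\min\{0,u_i+\omega+1\},\qquad \tilde v_i=\begin{cases}\min\{0,v_i+\omega+1\}&\text{if }y^C_i=0,\\ v_i&\text{if }y^C_i=1.\end{cases}$$

By part 3 of lemma 7, no coordinate changes by more than $\omega+1$. Suppose $y^C_i=0$ and one of $\tilde u_i,\tilde v_i$ is negative. Then one of $u_i,v_i$ is below $-\omega-1$ and the other is at most $\omega$, so $b_{y_i}=-1-u_i-v_i>0$. Thus

$$y^C_i=0\ \text{ and }\ \min\{\tilde u_i,\tilde v_i\}<0\quad\Longrightarrow\quad z_i=1.\tag{9}$$

Let $\zeta=\max_iz_i$. We claim that

$$\phi(\tilde u+hz)-\phi(\tilde u)\ge h\zeta,\tag{10}$$

$$\psi\big(\tilde v+h(z-y^C)\big)-\psi(\tilde v)\le h(3\zeta-X).\tag{11}$$

For Eq. 10, let $S=\{i:z_i=\zeta\}$. By Eq. 9, at most one negative coordinate of $\tilde u$ lies outside $S$. By monotonicity, it suffices to show that $\phi(\tilde u+\sigma1_S)$ grows at rate at least 1 for $\sigma\ge0$. Put $d=-\max_{i\in S}\tilde u_i\ge0$.

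- For $\sigma\ge d$, the largest coordinate is $\sigma-d$, which grows at rate 1.
- For $\sigma<d$, all coordinates in $S$ are negative, while any two coordinates outside $S$ include a zero. The sum of the two smallest coordinates is therefore the minimum over pairs that meet $S$. The sum of each such pair grows at rate at least 1.

In both ranges the remaining terms of $\phi$ are nondecreasing. This proves Eq. 10.

For Eq. 11, monotonicity gives

$$\psi\big(\tilde v+h(z-y^C)\big)\le\psi(\tilde v-hy^C)+2h\zeta\le\psi(\tilde v)+2h\zeta.$$

This suffices if $X=0$ or $\zeta=1$. Otherwise $y^C_i=1$ for exactly one $i$, and Eq. 9 shows that all other coordinates of $\tilde v$ are zero. On vectors supported on a single coordinate, $\psi$ equals that coordinate. Hence $\psi(\tilde v-hy^C)=\psi(\tilde v)-h$, and Eq. 11 follows.

By Eqs. 10 and 11, the update increases $3\phi-\psi$ by at least $hX$ when applied to the rounded vectors. Undoing the rounding before and after the update costs at most $2\cdot11(\omega+1)$. □

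### A.5 Proofs of the Main Results

*Proof of theorem 1.* Suppose $L(w^T)\le1$. Summing lemma 8 and applying lemma 7 gives

$$\Phi(w^T)-\Phi(w^0)\ge256U-25\cdot4U-22T(\omega+1)=\big(156-66\,T4^{-k}\big)U.$$

By lemma 6 and Eq. 4, the left side is at most $74B\le2^k\Lambda\le U$. Since $U>0$,

$$T\ge\tfrac{155}{66}\,4^k>4^k.\qquad□$$

*Proof of theorem 3.* We use the perceptron argument of Novikoff (1962). Fix the choices made at iteration $t$, and let $J(w)$ be the sum of their reparameterized values. This function is affine in $w$, with gradient $g_{fi}=x^f_i-z_i$, and $J(w^t)=L(w^t)\ge\mathrm{MAP}(\theta)$. For any $w^*$, the update $w^{t+1}=w^t-hg$ therefore satisfies

$$\|w^{t+1}-w^*\|^2\le\|w^t-w^*\|^2-2h\big(\mathrm{MAP}(\theta)-J(w^*)\big)+h^2\|g\|^2.\tag{12}$$

For part 1, let every coordinate of $w^*$ be $-1/3$, so that $b_i(w^*)=-1/3$. Put $\nu=\sum_iz_i+\sum_{f,i}x^f_i$. Then $J(w^*)=-\nu/3$ and $\|g\|^2\le2\nu$. With $h=1/6$, the squared distance to $w^*$ drops by at least $\nu/18$. Either $\nu=0$, which is a certificate, or $\nu\ge1$. Since $\|w^0-w^*\|^2=O(4^k)$, the claim follows.

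For part 2, use the coordinates $w_{fi}=\delta_{fi}(0)-\delta_{fi}(1)$. In each subproblem, consider every allowed local assignment other than that of the MAP assignment. Define its *loss* as the amount by which its reparameterized value falls below that of the MAP choice. Each loss is an affine function of $w$ with boundedly many nonzero coefficients, all of them bounded integers.

Strict complementary slackness states that a linear program with a finite optimum has an optimal primal-dual pair in which every zero primal variable has a positive dual slack (Vanderbei, 2007). Since the LP solution is unique and integral, some $w$ makes all losses positive. The system

$$\sigma\ge1,\qquad \sigma\cdot\mathrm{loss}(\hat w/\sigma)\ge1\ \text{ for all losses},$$

which is linear in $(\hat w,\sigma)$, is therefore feasible. It has $O(N)$ unknowns and integer rows of bounded norm. By Cramer's rule and Hadamard's inequality, it has a solution with entries of size $2^{O(N)}$.

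Take $w^*=\hat w/\sigma$. Let $D=O(N)$ be the number of coordinates, so that $\|g\|^2\le D$, and let $h=1/(\sigma D)$. Until all subproblems choose the MAP assignment, $J(w^*)\le\mathrm{MAP}(\theta)-1/\sigma$. By Eq. 12, each such iteration reduces the squared distance by at least $1/(\sigma^2D)$. There are at most $D\|\hat w\|^2=2^{O(N)}$ such iterations. □

*Proof of theorem 5.* Factors have at most 17 variables. At the point $w$, a formerly forbidden assignment therefore has value at most $-M+17\|w-o\|_\infty$, whereas the all-zero assignment has value 0.

For $t\le4^k$ we have $\|w^t-o\|_\infty\le\Lambda/2+2\bar\alpha4^k$. Forbidden assignments thus have negative value and are never maximizers. The iterates and their dual values are those of a run on the original model, so theorem 1 applies.

At the point $w^*$ whose coordinates all equal $-1/3$, we have $\|w^*-o\|_\infty\le\Lambda+1/3$. Every nonzero local assignment of every node and factor then has negative value. Reparameterization preserves the LP objective, so the all-zero assignment is the unique LP solution. □
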